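# The Lavrentiev phenomenon in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

A multistage stochastic program is often posed in a product of $L_p$-spaces, with exponents chosen for convenience. We ask how the optimal value depends on this choice when the constraints are linear and the technology matrices are random. For general bounded data, every nondecreasing function of $p\in[1,\infty)$ with values in $[0,1]$ occurs. If the data are globally subanalytic functions of independent uniform innovations and the objective is Lipschitzian, the optimal value is a nondecreasing right-continuous step function of $p$ with finitely many jumps, all at algebraic numbers. In particular, some reflexive space then gives the same value as $L_1$. Conversely, every real-valued step function of this kind arises from a four-stage linear program with bounded, stagewise independent data of this class. With three stages, bounded data of this class and a deterministic first stage, the possible jump points are exactly the rationals greater than one.

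**Keywords:** Multistage stochastic programs, $L_p$-spaces, Lavrentiev phenomenon, random technology matrices, subanalytic functions, stability.

## 1. Introduction

In a sequential decision problem under uncertainty, the decision $x_t$ at stage $t$ may use only the information revealed so far. Let this information be described by $\sigma$-algebras $\Sigma_1\subseteq\dots\subseteq\Sigma_T$ on a probability space $(\Omega,\Sigma,\mu)$, and let the data $\xi_t$ be $\Sigma_t$-measurable. To obtain a program in a Banach space, one also prescribes an integrability exponent for each decision. For $p=(p_1,\dots,p_T)\in\Pi:=[1,\infty)^T$ we consider the problem

$$\text{Minimize } f(x):=E[f_0(x_1,\dots,x_T)]\ \text{ subject to} \tag{1.1}$$

$$\left.\begin{array}{l}A_tx_t+\sum_{i<t}A_{ti}(\xi_t)x_i=b_t(\xi_t),\quad x_t\in C_t\quad\mu\text{-a.s.},\\[2pt] x_t\in L_{p_t}(\Omega,\Sigma_t,\mu;\mathbb R^{n_t}),\end{array}\right\}\quad t=1,\dots,T. \tag{1.2}$$

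The recourse matrices $A_t$ are fixed. The technology matrices $A_{ti}(\cdot)$ and the right-hand sides $b_t(\cdot)$ are affine functions. Let $M_p$ be the feasible set and $\varphi(p)\in[-\infty,\infty]$ the optimal value. A scalar exponent stands for the vector all of whose components equal it.

The $L_p$-formulation goes back to Eisner and Olsen [5] and Olsen [13]. Fiedler and Römisch [6] based their stability theory on it. They take $p_t>1$ because they need reflexivity, and they point out that the exponents can be chosen in many ways [6, remark 3.2]. This raises a question: *does the choice change the optimal value, and which functions $\varphi$ can occur?* In the calculus of variations, a dependence of the infimum on the function space is named after Lavrentiev [9].

For a single stage, the interchange theorem for decomposable spaces [16] shows that all exponents with $M_p\ne\emptyset$ give the same value. For several stages, Olsen [13] gave conditions under which the $L_p$-formulation agrees with the recursive one. Rockafellar and Wets [17] work with bounded decisions. Heitsch, Römisch and Strugarek [7] choose the exponent according to which coefficients are random, and Pennanen and Perkkiö [15] admit all adapted decisions. We know of no earlier description of $\varphi$ in the case where it is not constant.

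We give such a description. Without assumptions on the distribution, $\varphi$ has no structure beyond monotonicity (proposition 3.5). For globally subanalytic data, $\Pi$ splits into finitely many semialgebraic sets, defined over $\mathbb Q$, on which $\varphi$ is constant. Moreover, every exponent can be increased slightly without changing the value (theorem 3.2). For scalar exponents and finite values there is no further restriction (theorem 3.4). For instance, there is a four-stage linear program with bounded, stagewise independent data whose value is $0$ for $p<\sqrt2$ and $1$ for $p\ge\sqrt2$.

The closest result is due to Cluckers and Miller [2]. Their theorem implies that the members of a globally subanalytic family of functions have only finitely many critical integrability exponents, all of them rational. In a multistage program, integrations alternate with minimizations. This leads out of their class of functions and produces irrational exponents. Like [2], we rely on the preparation theorem of Parusiński [14] and Lion and Rolin [10].

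Section 2 studies when an iteration of infima and integrals is finite. Section 3 applies this to (1.1)–(1.2), proves the converse results, and relates them to recourse conditions and stability.

## 2. A finiteness result for iterated infima and integrals

We call a set or function *tame* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$ [3]. Semialgebraic functions with arbitrary real coefficients are tame. So are the restrictions to a compact cube of functions analytic near that cube. Tameness is preserved by first-order definitions, and finitely many tame sets admit a compatible cell decomposition.

We use the following form of the preparation theorem ([10, 14]; see [4, theorem 2.1]). Write $z=(z',y)\in\mathbb R^{k-1}\times\mathbb R$. Given tame functions $g_1,\dots,g_r:\mathbb R^k\to(0,\infty)$, there is a finite tame partition of $\mathbb R^k$ such that, on each piece,

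$$y\neq\theta(z'),\qquad \tfrac12\le\frac{g_j(z',y)}{a_j(z')\,|y-\theta(z')|^{\rho_j}}\le2\quad(j=1,\dots,r). \tag{2.1}$$

Here $\theta$ and $a_j>0$ are tame, the $\rho_j$ are rational, and all of these depend on the piece.

A set is *$\mathbb Q$-semialgebraic* if it is a finite Boolean combination of polynomial inequalities with rational coefficients. A function is $\mathbb Q$-semialgebraic if its graph is.

Let $Z_k:=Y_1\times\dots\times Y_k$ for $k=0,\dots,m$, where $Z_0$ is a single point. Each $Y_k$ is either $(0,1)$ (a *chance coordinate*) or $\mathbb R$ (a *decision coordinate*). Let $S\subseteq Z_m$ and $G_1,\dots,G_T:S\to[1,\infty)$ be tame. For $p\in\Pi$, put $V_m^p:=\max_tG_t^{p_t}$ on $S$ and $V_m^p:=\infty$ outside $S$. Define recursively

$$V^p_{k-1}(z'):=\begin{cases}\int_0^1V_k^p(z',y)\,dy&\text{if }Y_k=(0,1),\\[2pt] \inf_{y\in\mathbb R}V_k^p(z',y)&\text{if }Y_k=\mathbb R.\end{cases} \tag{2.2}$$

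These functions are lower semianalytic [1, propositions 7.47 and 7.48], so the integrals exist. They take values in $[1,\infty]$ and are nondecreasing in $p$. We write $p+\delta$ for $(p_1+\delta,\dots,p_T+\delta)$.

**PROPOSITION 2.1**

For each $k$ there are a finite partition of $Z_k$ into nonempty tame sets $D$ and $\mathbb Q$-semialgebraic sets $P_D\subseteq\Pi$ such that

(i) for $z\in D$, we have $V_k^p(z)<\infty$ if and only if $p\in P_D$;

(ii) for each $p\in P_D$ there is a $\delta>0$ with $p+\delta\in P_D$.

*Proof*

The functions $V_k^p$ need not be tame, so we keep track only of their order of magnitude. Let $W^p:D\to(0,\infty]$ be a family of functions on a tame set, nondecreasing in $p\in\Pi$. A *model* of this family consists of a tame map $g:D\to(0,\infty)^r$, a $\mathbb Q$-semialgebraic set $P\subseteq\Pi$, and a $\mathbb Q$-semialgebraic function $\Phi:P\times\mathbb R^r\to\mathbb R$. We require each $\Phi_p:=\Phi(p,\cdot)$ to be Lipschitzian and positively homogeneous. With $\ell:=(\log g_1,\dots,\log g_r)$, we also require the following on $D$:

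(a) if $p\notin P$, then $W^p\equiv\infty$;

(b) if $p\in P$, then $\log W^p\ge\Phi_p(\ell)-c$;

(c) if $p\in P$ and $\varepsilon>0$, then $\log W^{p+\delta}\le\Phi_p(\ell)+\varepsilon|\ell|+c$ for some $\delta>0$.

Throughout the proof, constants may depend on $p$ and $\varepsilon$, but never on the point of $D$. We show by backward induction that $V_k^p$ has a model on each piece of a finite tame partition of $Z_k$. Assertions (i) and (ii) then follow from (a) and (c).

For $k=m$, take $g=(G_t)$, $P=\Pi$ and $\Phi_p(\ell)=\max_tp_t|\ell_t|$ on $S$. On the complement of $S$, take $P=\emptyset$.

Models restrict to tame subsets. They also pass to finite sums and minima, after concatenating the maps $g$. For a sum, intersect the sets $P$ and take the maximum of the functions $\Phi_p$. For a minimum, unite the sets $P$ and take the minimum of those $\Phi_p$ which are defined. Finally, since $V_k^p\ge1$, we may replace $\Phi$ by $\max\{\Phi,0\}$ in any model of $V_k^p$. We always do so.

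*Step 1: reduction to a band.* Suppose the claim holds for $k$. Extend all functions $g_j$ occurring in the models by $1$ and apply (2.1) to them. Choose a cell decomposition of $Z_k$ compatible with the pieces $D$, with the pieces in (2.1), and with the sign of $|y-\theta(z')|-1$ on each of the latter.

Above a base cell $B\subseteq Z_{k-1}$ lie finitely many graphs and finitely many bands, that is, cells whose fibres are open intervals. On $B$, the function $V_{k-1}^p$ is the minimum or the sum of their contributions to (2.2). A graph contributes nothing to an integral. Its contribution to an infimum has a model, obtained by substituting the graph into $g$. It therefore suffices to find a model for the contribution $W^p$ of one band, after a further tame subdivision of $B$.

Let $(g,P,\Phi)$ be the model of $V_k^p$ on this band. The map $y\mapsto|y-\theta(z')|$ carries the fibre isometrically onto an interval $(h_-(z'),h_+(z'))$ contained in $(0,1)$ or in $(1,\infty)$. Subdivide $B$ so that each of the conditions

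$$h_-=0,\qquad h_+=\infty,\qquad h_+\le2h_-$$

holds everywhere or nowhere. The variable $s:=\log|y-\theta(z')|$ ranges between $s_\pm:=\log h_\pm$, and at least one of these endpoints is finite.

Let $w=w(z')$ be the vector listing the numbers $\log a_j(z')$, the finite endpoints $s_\pm$, and, if $h_+<\infty$, the number $\log(h_+-h_-)$. Its entries are logarithms of positive tame functions, and it will play the role of $\ell$ in the new model. Put

$$\Theta_p(w,s):=\Phi_p\big((\log a_j+\rho_js)_j\big).$$

By (2.1), the argument of $\Phi_p$ differs from $\ell$ by a bounded vector. Hence, for $p\in P$ and $\varepsilon>0$, there is a $\delta>0$ such that on the band

$$\log V_k^p\ge\Theta_p(w,s)-c,\qquad \log V_k^{p+\delta}\le\Theta_p(w,s)+\varepsilon(|w|+|s|)+c. \tag{2.3}$$

Now regard $w$ as a free Euclidean variable. Let $I(w)$ be the closed segment or half-line determined by its endpoint entries. The set-valued map $I$ is positively homogeneous and Lipschitzian in the Hausdorff distance. Consequently, the infimum or supremum over $s\in I(w)$ of a Lipschitzian, positively homogeneous function of $(w,s)$ has the same two properties whenever it is finite. Since the $\rho_j$ are rational, the Tarski–Seidenberg theorem shows that the functions $\Psi$ defined below are $\mathbb Q$-semialgebraic in $(p,w)$.

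*Step 2: a decision coordinate.* Keep the set $P$ and put

$$\Psi_p(w):=\inf_{s\in I(w)}\Theta_p(w,s)\ \ge0.$$

Conditions (a) and (b) are immediate. To prove (c), fix $p\in P$ and $\varepsilon>0$. For a unit vector $w_0$, choose $s_0\in I(w_0)$ with $\Theta_p(w_0,s_0)<\Psi_p(w_0)+\varepsilon$. This inequality persists for $w$ near $w_0$ if $s_0$ is replaced by its nearest point in $I(w)$. By compactness of the sphere and homogeneity, there is a $K$ such that every $w$ admits an $s\in I(w)$ with

$$|s|\le K|w|,\qquad\Theta_p(w,s)\le\Psi_p(w)+\varepsilon|w|.$$

Apply (2.3), with $\varepsilon/(1+K)$ in place of $\varepsilon$, at points of $(s_-,s_+)$ tending to $s$. This gives $\log W^{p+\delta}\le\Psi_p(w)+2\varepsilon|w|+c$, which proves (c).

*Step 3: a chance coordinate.* Here $h_+<\infty$ and $W^p=\int_{I(w)}V_k^p\,e^s\,ds$.

If $h_+\le2h_-$, then $|s-s_+|\le\log2$ on the band. By (2.3), the function $\Psi_p(w):=\Theta_p(w,s_+)+\log(h_+-h_-)$ gives a model with the same set $P$.

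Otherwise the interval of integration is longer than $\log2$. Put $\Gamma_p(w,s):=\Theta_p(w,s)+s$, and let $L$ be a Lipschitz constant of $\Gamma_p$. If $h_-=0$ and $\Gamma_p(0,-1)\ge0$, then $\Gamma_p(w,s)\ge-L|w|$ for all $s\le0$. In that case (2.3) gives $W^p\equiv\infty$. Remove these $p$ from $P$; the remaining set is still $\mathbb Q$-semialgebraic.

For the remaining $p$, put $\Psi_p(w):=\sup_{s\in I(w)}\Gamma_p(w,s)$. We claim that there are $\gamma>0$ and $K\ge1$, independent of $w$ and $\varepsilon$, with

$$\Gamma_p(w,s)\le\Gamma_p(w,s_+)-\gamma|s|\quad\text{whenever } s\in I(w),\ |s|>K|w|. \tag{2.4}$$

If $I(w)$ is a segment, the condition is void for $K=1$. If it is a half-line, put $2\gamma:=-\Gamma_p(0,-1)>0$. The points $s$ in question are negative, so $\Gamma_p(w,s)\le-2\gamma|s|+L|w|$. Since $\Gamma_p(w,s_+)\ge-2L|w|$, the choice $K=\max\{1,3L/\gamma\}$ proves (2.4).

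In particular, the supremum is finite and attained. Integrating the first estimate in (2.3) over a subinterval of length $\log2$ that contains a maximizer gives (b). For $\varepsilon<\gamma/2$, the second estimate and (2.4) give

$$W^{p+\delta}\le e^{\Psi_p(w)+\varepsilon|w|+c}\Big(2K|w|\,e^{\varepsilon K|w|}+\frac4\gamma\Big).$$

Since $|w|\le\varepsilon^{-1}e^{\varepsilon|w|}$ and $K$ does not depend on $\varepsilon$, this proves (c) and completes the induction. □

*Remark 2.2*

For scalar exponents, each set $P_D$ is empty or has the form $[1,\pi)$, where $\pi$ is algebraic or infinite. This holds whatever real coefficients occur in $S$ and $G_t$, because only the rational numbers $\rho_j$ enter the functions $\Phi$.

The next result will show that every algebraic $\pi>1$ occurs. Its threshold is the expansion rate of a von Neumann growth model [11]. Irrational values of a related origin are known for absorbing games [12].

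**PROPOSITION 2.3**

For every algebraic number $\pi>1$ there are $d\ge1$ and $(d,d)$-matrices $F,H$ with positive integer entries such that, for scalar $p\ge1$,

$$J(p):=\int_{\mathbb R_+^d}\exp\Big(\min_{1\le i\le d}\big((pF-H)s\big)_i\Big)\,ds<\infty\quad\Longleftrightarrow\quad p<\pi.$$

*Proof*

Let $\Lambda$ be the companion matrix of the minimal polynomial of $\pi$. Since $\pi$ is a simple eigenvalue, it has real right and left eigenvectors $v$ and $w$ with $w^\top v=1$.

Extend $v$ to a basis $v,v_2,\dots,v_d$. The vectors $v-\varepsilon\sum_{j\ge2}v_j$ and $v+\varepsilon v_j$ $(j\ge2)$ form a basis whose mean is $v$. Perturbing them, we obtain an invertible rational matrix $Q$ whose columns are as close to $v$ as we wish and for which $\sigma:=Q^{-1}v$ has positive entries. In the same way, we obtain an invertible rational matrix $R$ whose rows are close to $w^\top$ and for which $\lambda^\top:=w^\top R^{-1}$ has positive entries.

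The entries of $RQ$ are then close to $1$, and those of $R\Lambda Q$ are close to $\pi$. Multiplying both matrices by a common denominator gives positive integer matrices $F$ and $H$ with

$$H\sigma=\pi F\sigma,\qquad\lambda^\top H=\pi\lambda^\top F. \tag{2.5}$$

Normalize $\lambda$ so that its entries sum to one. If $p<\pi$, the minimum in $J(p)$ is at most $(p-\pi)\lambda^\top Fs$, so $J(p)$ is finite. If $p\ge\pi$, then $(pF-H)\sigma\ge0$. The integrand is then bounded away from zero on the set $\mathbb R_+\sigma+[0,1]^d$, which has infinite measure. □

**EXAMPLE 2.4**

For $\pi=\sqrt2$, the relations (2.5) hold with

$$F=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad H=\begin{pmatrix}2&2\\2&1\end{pmatrix},\qquad\sigma=\lambda=\begin{pmatrix}1\\\sqrt2\end{pmatrix}.$$

## 3. Dependence of multistage stochastic programs on the exponents

We return to (1.1)–(1.2). We write $x^t:=(x_1,\dots,x_t)$ and put $\Sigma_0:=\{\emptyset,\Omega\}$. The first two of the following assumptions are in force throughout this section.

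**(H1)** Each $C_t$ is a nonempty convex polyhedron.

**(H2)** The function $f_0$ is Lipschitz continuous.

**(H3)** $\Omega=\prod_{t=1}^T(0,1)^{N_t}$ with $N_t\ge0$, and $\mu$ is Lebesgue measure. The $\sigma$-algebra $\Sigma_t$ is generated by the first $t$ blocks of coordinates, $u^t=(u_1,\dots,u_t)$, and $\xi_t$ is a tame function of $u^t$.

We speak of *tame data* if (H3) holds. This covers, for example, autoregressive processes driven by uniform or compactly truncated normal innovations, or by Pareto innovations with rational index. If $u_t$ is listed among the components of $\xi_t$, the data generate the filtration, as in [6]. The first stage is deterministic if $N_1=0$.

By (H2), $f$ is continuous in the $L_1$-norm. Hence $\varphi(p)$ is determined by the $L_1$-closure of $M_p$. The following stopping argument, of a standard type, identifies points of this closure. It does not use (H3).

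**LEMMA 3.1**

Let $x\in M_1$ and $p\in\Pi$. Suppose that for each $t=0,\dots,T$ there is an adapted process $y^{(t)}$ which satisfies the pointwise constraints in (1.2), agrees with $x$ up to stage $t$, and has

$$U_t:=E\Big[\sum_{s=1}^T|y_s^{(t)}|^{p_s}\,\Big|\,\Sigma_t\Big]<\infty\quad\mu\text{-a.s.}$$

Then $x$ belongs to the $L_1$-closure of $M_p$.

*Proof*

Let $\varepsilon>0$. Put $\Omega_0:=\Omega$ and $\Omega_t:=\Omega_{t-1}\cap\{U_t\le c_t\}\in\Sigma_t$, with constants $c_t$ to be chosen. For $t=0,\dots,T$ and every $s$, the function $1_{\Omega_t}y_s^{(t)}$ lies in $L_{p_s}$. We may therefore choose $c_1,\dots,c_T$ successively so large that

$$E\big[1_{\Omega_{t-1}\setminus\Omega_t}\,|x-y^{(t-1)}|\big]\le\varepsilon.$$

Define $\tilde x:=y^{(t-1)}$ on $\Omega_{t-1}\setminus\Omega_t$ and $\tilde x:=x$ on $\Omega_T$. Then $\tilde x_s$ equals $x_s$ on $\Omega_s$, and it equals $y_s^{(t-1)}$ on $\Omega_{t-1}\setminus\Omega_t$ for $t\le s$. Hence $\tilde x$ is adapted. It belongs to $M_p$, and $E|x-\tilde x|\le T\varepsilon$. □

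Our main result is the following.

**THEOREM 3.2**

Suppose (H1)–(H3).

(i) There is a finite partition of $\Pi$ into $\mathbb Q$-semialgebraic sets, independent of $f_0$, on each of which $\varphi$ is constant.

(ii) For every $p\in\Pi$ there is a $\delta>0$, independent of $f_0$, with $\varphi(p+\delta)=\varphi(p)$. In particular, the $L_1$-value is also the optimal value in a reflexive space.

(iii) For scalar $p$, the function $\varphi$ is a nondecreasing right-continuous step function with finitely many jumps, all at algebraic numbers.

(iv) Suppose in addition that the data are bounded and the first stage is deterministic. Then the function in (iii) has no jumps if $T=2$, and its jump points are rational if $T=3$.

*Proof*

Arrange the scalar components of $(u_1,x_1,\dots,u_T,x_T)$ in this order. The components of the $u_t$ are chance coordinates, and those of the $x_t$ are decision coordinates. Let $S$ be the set on which the pointwise constraints in (1.2) hold. It is tame by (H1) and (H3). Put $G_t:=1+|x_t|$. Denote by $V^p_{[t]}(u^t,x^t)$ the function from (2.2) that depends on the first $t$ stages, and let

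$$\hat M_p:=\{x\in M_1:\ V^p_{[t]}(u^t,x^t)<\infty\ \ \mu\text{-a.s. for }t=0,\dots,T\}.$$

We claim that

$$M_p\subseteq\hat M_p\subseteq\operatorname{cl}_{L_1}M_p. \tag{3.1}$$

If $x\in M_p$, then $V^p_{[T]}(u,x)$ is integrable. Backward induction in (2.2) gives $V^p_{[t]}(u^t,x^t)\le E[V^p_{[T]}(u,x)\mid\Sigma_t]$, which proves the first inclusion.

For the second, let $x\in\hat M_p$. For each decision coordinate $k$ there is a universally measurable function $\chi_k$ with

$$V_k^p(z',\chi_k(z'))\le V^p_{k-1}(z')+1$$

[1, proposition 7.50]. Follow $x$ up to stage $t$ and use the functions $\chi_k$ afterwards. After modification on null sets, this defines an adapted process $y^{(t)}$ with

$$E\big[V^p_{[T]}(u,y^{(t)})\mid\Sigma_t\big]\le V^p_{[t]}(u^t,x^t)+\sum_sn_s<\infty\quad\mu\text{-a.s.}$$

In particular, $y^{(t)}$ satisfies the pointwise constraints almost surely. Lemma 3.1 applies, and (3.1) follows.

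Thus $\varphi(p)$ is the infimum of $f$ over $\hat M_p$. By proposition 2.1(i), the set $\hat M_p$ depends only on which of the finitely many sets $P_D$ contain $p$. This proves (i). By proposition 2.1(ii) and monotonicity, $p$ and $p+\delta$ belong to the same sets $P_D$ for all small $\delta>0$. This proves (ii). Assertion (iii) follows from (i), (ii) and the fact that $M_p$ decreases with $p$.

For (iv) we use Hoffman's theorem [8]. It provides a constant $L$ such that, whenever the system $A_tv=b$, $v\in C_t$ is solvable, its solution of least norm satisfies

$$|v|\le L(1+|b|). \tag{3.2}$$

Let $K$ be the set of all $(u^{T-1},x^{T-1})$ which satisfy the constraints up to stage $T-1$ and for which the last-stage system is solvable for almost every $u_T$. The set $K$ does not depend on $p$. It is tame, because a tame set is null exactly when its interior is empty. Outside $K$ we have $V^p_{[T-1]}=\infty$. Since the data are bounded, (3.2) shows that on $K$ the function $V^p_{[T-1]}$ lies between two positive multiples of $(1+|x^{T-1}|)^p$.

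For $T=2$, none of the sets $\{V^p_{[t]}<\infty\}$ depends on $p$, so $\varphi$ is constant.

For $T=3$, only the sets with $t=0$ and $t=1$ can depend on $p$. Put

$$\Delta(x_1,u_2):=\inf\{1+|(x_1,x_2)|:(x_1,u_2,x_2)\in K\}.$$

This function is tame where it is finite, and $V^p_{[1]}(x_1)<\infty$ if and only if $\Delta(x_1,\cdot)\in L_p$. For a tame function on a cube, the supremum of the exponents with which it is integrable is rational or infinite [2]. Hence the finitely many thresholds for $t=1$ are rational or infinite. The threshold for $t=0$ is the largest of them. □

*Remark 3.3*

In (i)–(iii), the constraints enter only through the tameness of $S$. These assertions therefore remain valid for tame random recourse matrices, polynomial constraints and bounded integer variables. The theorem does not cover the exponent $p=\infty$ or untruncated Gaussian data.

We now show that (iii) and (iv) are sharp. In the next two results the exponent is scalar.

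**THEOREM 3.4**

Let $\psi:[1,\infty)\to\mathbb R$ be a nondecreasing right-continuous step function with finitely many jumps, all at algebraic numbers. Then $\psi=\varphi$ for a program (1.1)–(1.2) with $T=4$, an affine objective, a deterministic first stage, and bounded, stagewise independent, tame data. If the jump points are rational, $T=3$ suffices.

*Proof*

It is enough to realize the indicator function of $[\pi,\infty)$ for one algebraic $\pi>1$. Indeed, we can then run independent copies side by side, weight their objectives by the jump heights, and add the constant $\psi(1)$.

Take $d,F,H$ from proposition 2.3. Let $u_2=a\in(0,1)^d$, $u_3=y\in(0,1)$ and $u_4=\tau\in(0,1)$. Define the monomials

$$\alpha_i:=\prod_ja_j^{F_{ij}},\qquad\beta_i:=\prod_ja_j^{H_{ij}-1},\qquad\rho:=\prod_i\beta_i.$$

The substitution $a_j=e^{-s_j}$ gives

$$E\big[\min_i\beta_i\alpha_i^{-p}\big]=J(p). \tag{3.3}$$

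We minimize $1-x$ over a first-stage decision $x\in[0,1]$. For $i=1,\dots,d$ there are nonnegative second-stage decisions $k_i,l_i,r_i,v_i$ and nonnegative third-stage decisions $e_i,z_i$. The constraints are

$$\begin{array}{ll}
\text{stage 2:}& k_i=\rho^2/\beta_i,\qquad l_i=\alpha_i\beta_i^2,\qquad\sum_ir_i\ge\rho x;\\[3pt]
\text{stage 3:}& e_i\ge v_i-y;\\[3pt]
\text{stage 4:}& \tau^2k_i+(1-\tau)^2v_i\ge2\tau(1-\tau)r_i,\\
& \tau^2l_i+(1-\tau)^2z_i\ge2\tau(1-\tau)e_i.
\end{array}$$

Slack variables bring this into the form (1.2) and impose no further integrability condition. Let $\xi_t$ list $u_t$ and the random coefficients of stage $t$. These are polynomials in $u_t$ alone, so the data are bounded, tame and stagewise independent.

Since $\tau$ is independent of $\Sigma_3$, the fourth-stage constraints hold almost surely if and only if, almost surely, they hold for every $\tau\in(0,1)$. This is equivalent to

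$$r_i^2\le k_iv_i,\qquad e_i^2\le l_iz_i\qquad\mu\text{-a.s.} \tag{3.4}$$

The decision $x=0$ always has a bounded feasible continuation, with $r=v=e=z=0$.

Let $p<\pi$ and $x=1$. At stage 2, select the first index $i$ minimizing $\beta_i\alpha_i^{-p}$. For this index put

$$r_i=\rho,\qquad v_i=\beta_i,\qquad e_i=(\beta_i-y)^+,\qquad z_i=e_i^2/l_i.$$

For all other indices set these four variables to zero. This process satisfies the constraints, and $z_i\le\alpha_i^{-1}1_{\{y<\beta_i\}}$. By (3.3), $E|z|^p\le J(p)<\infty$. Hence $\varphi(p)=0$.

Conversely, consider any feasible process with $x>0$, and put $c:=(x/d)^2$. There is a $\Sigma_2$-measurable index $i$ with $r_i\ge\rho x/d$, and (3.4) gives $v_i\ge c\beta_i$. The event $\{y\le c\beta_i/2\}$ has conditional probability $c\beta_i/2$ given $\Sigma_2$. On this event $e_i\ge c\beta_i/2$, and therefore $z_i\ge c^2/(4\alpha_i)$. By (3.3),

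$$E|z|^p\ge\frac c2\Big(\frac{c^2}4\Big)^pJ(p).$$

For $p\ge\pi$ the right-hand side is infinite. Hence $x=0$ is forced and $\varphi(p)=1$.

If $\pi$ is rational, take scalar innovations $u_2=a$ and $u_3=\tau$. Use second-stage decisions $l=a^{1/\pi}$ and $z\ge0$, and the third-stage constraint

$$\tau^2l+(1-\tau)^2z\ge2\tau(1-\tau)x.$$

This constraint is equivalent to $z\ge x^2a^{-1/\pi}$. For $x>0$ it has a solution in $L_p$ exactly when $p<\pi$. □

Without (H3), assertions (i)–(iii) of theorem 3.2 all fail, even for bounded data.

**PROPOSITION 3.5**

Every nondecreasing function $\psi:[1,\infty)\to[0,1]$ equals $\varphi$ for a three-stage linear program with bounded data and a deterministic first stage.

*Proof*

Enumerate the rationals in $(0,1)$ as $r_1,r_2,\dots$. The set $I_k:=\{p\ge1:\psi(p)<r_k\}$ is empty or an interval starting at $1$. Choose a random variable $Y_k\ge0$ such that, for $p\ge1$, we have $Y_k\in L_p$ if and only if $p\in I_k$. For a uniform variable $u$, one of

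$$1,\qquad u^{-1/\pi},\qquad u^{-1/\pi}(1-\log u)^{-2}$$

will do, with a suitable $\pi\ge1$.

Let $d_1,d_2,\dots$ enumerate the rationals in $[1,\infty)$ together with the discontinuity points of $\psi$. Rescale $Y_k$ so that $E[Y_k^{d_j}]\le1$ for all $j\le k$ with $d_j\in I_k$. Let $\kappa$ be an independent random index with $\mu(\kappa=k)=2^{-k}$. Put

$$s:=r_\kappa,\qquad a:=(1+Y_\kappa)^{-1},\qquad\xi_2=\xi_3:=(s,a),$$

and let the data generate the filtration. Minimize $x_1\in[0,1]$ subject to $x_2\ge0$ and $x_3=ax_2+x_1-s\ge0$. The decision $x_1$ has a feasible continuation in $L_p$ if and only if $(s-x_1)^+(1+Y_\kappa)\in L_p$. In particular, $x_1=1$ always has one.

If $x_1<\psi(p)$, choose $k$ with $x_1<r_k<\psi(p)$. Then $p\notin I_k$, so no continuation exists.

If $x_1>\psi(p)$, choose $d_j\ge p$ with $\psi(d_j)<x_1$. Every $k$ with $r_k>x_1$ has $d_j\in I_k$. For these $k$, the moments $E[Y_k^{d_j}]$ are finite, and they are at most $1$ when $k\ge j$. Hence a continuation exists in $L_{d_j}\subseteq L_p$. It follows that $\varphi(p)=\psi(p)$. □

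In particular, every reflexive space may give a value strictly above the $L_1$-value. We finally relate such gaps to relatively complete recourse and to stability. Assumption (H3) is not needed here.

**PROPOSITION 3.6**

Let $p\in\Pi$.

(i) Suppose that, almost surely, the system at each stage $t$ is solvable for all previous decisions in $C_1\times\dots\times C_{t-1}$. If $\prod_{i\le t}(1+|\xi_i|)\in L_{p_t}$ for every $t$, then $\varphi(p)=\varphi(1)$.

(ii) Suppose that the data are bounded and $\varphi(p)>\varphi(1)$. Then, for every $q\in[1,\infty)$, the optimal value for the exponent $p$ fails to be lower semicontinuous with respect to adapted $L_q$-perturbations of the right-hand sides.

*Proof*

(i) Let $x\in M_1$. Define $y^{(t)}$ by following $x$ up to stage $t$ and choosing the feasible decision of least norm afterwards. By (3.2) and induction,

$$|y_s^{(t)}|\le c\,(1+|x^t|)\prod_{i\le s}(1+|\xi_i|).$$

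Since $x^t$ is $\Sigma_t$-measurable, lemma 3.1 applies.

(ii) Choose $x\in M_1$ with $f(x)<\varphi(p)$, and fix points $v_t\in C_t$. Put $\Omega_0:=\Omega$ and $\Omega_t:=\Omega_{t-1}\cap\{|x_t|\le c_t\}$. Let $\tilde x_t:=x_t$ on $\Omega_t$ and $\tilde x_t:=v_t$ elsewhere.

The process $\tilde x$ is bounded and adapted, and so is its residual $\eta$ in the equations of (1.2). The residual vanishes on $\Omega_T$. On $\Omega_{t-1}\setminus\Omega_t$ it is bounded by a constant that does not depend on $c_t,\dots,c_T$. Choosing $c_1,\dots,c_T$ successively large makes both $\|\eta\|_{L_q}$ and $E|x-\tilde x|$ arbitrarily small. Since $\tilde x$ is feasible for the right-hand sides $b_t(\xi_t)+\eta_t$, the lower limit of the perturbed values is at most $f(x)<\varphi(p)$. □

*Remark 3.7*

In proposition 3.6(i), the condition on products cannot be replaced by a moment condition on the individual $\xi_t$ whose order is finite and independent of $T$. To see this, fix $q<\infty$ and an integer $k>q$, and modify the four-stage program of theorem 3.4 as follows.

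Add a difference of two new nonnegative variables to each equation, and let $w_4$ be the sum of all these variables. Append $k$ stages with free scalar decisions and the constraints

$$w_t=\zeta w_{t-1}\quad(t=5,\dots,4+k),\qquad\zeta:=u_5^{-1/k}\in L_q,$$

where $u_5$ is a new uniform innovation. The resulting program has complete recourse and tame data in $L_q$. However, $w_{4+k}=w_4/u_5$ is integrable only if $w_4=0$ almost surely. The function $\varphi$ is therefore unchanged.

Hence all the step functions of theorem 3.4 also occur under complete recourse. Whenever $1/p+1/q\le1$, these programs satisfy assumptions (A1)–(A4) of [6] as stated there. The estimates in (A3) are stated with the $L_1$-norm on their left-hand sides, whereas the proof of [6, theorem 3.1] uses them with the $L_{p_t}$-norm. The construction shows that the $L_1$-version does not make the optimal value independent of the exponents.
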